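\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{optimisation}[theorem]{Optimisation}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\KL}{D_{KL}(\Q\,\|\,\P)}

\title{Minimal Kullback--Leibler Divergence under Distortion Risk Constraints:
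Uniqueness and Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a loss $L$, such as a terminal or running cost of a L\'evy--It\^o process, we look for
the measure closest to a reference $\P$ in relative entropy under which distortion risk
measures of $L$ take prescribed values. The problem is in general not convex. We allow risk
measures built from finitely many Values-at-Risk and a locally bounded weight function, and
assume that the density of $L$ is continuous and positive on an interval and zero elsewhere.
We prove that every downward stress of a single risk measure has at most one solution if and
only if the distribution function of $L$ is log-concave. For upward stresses the criterion is
log-concavity of the survival function, and for simultaneous constraints it is log-concavity
of the density. We also derive the form of the measure change and prove existence under tail
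conditions. For the terminal value and the time integral of a L\'evy process with a Brownian
component, we characterise uniqueness at all horizons through the L\'evy measure. For Brownian
motion, joint constraints on these two losses can have several solutions, and every downward
stress of a Wang transform of the terminal value leads to a measure not equivalent to $\P$.
The two single-constraint criteria extend to R\'enyi divergences of order greater than one.
\end{abstract}

\noindent\emph{Keywords:} Relative entropy, distortion risk measures, log-concavity,
L\'evy processes, reverse sensitivity, model uncertainty.

\section{Introduction}

We study a loss $L$ generated by a stochastic process under a reference measure $\P$, for
instance a terminal value or the time spent below a barrier. A modeller who wants a risk
measure of $L$ to take a different value must change $\P$, and may do so at the least cost in
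Kullback--Leibler (KL) divergence. Jaimungal, Pesenti and S\'anchez-Betancourt \cite{JPS} solve
this problem for L\'evy--It\^o processes when the constraints are expectations of terminal and
running costs, which covers Value-at-Risk (VaR). They also compute the first-order response of
a distortion risk measure to such constraints. Here the distortion risk measures are themselves
constrained. These constraints are not linear in the measure, so strict convexity of the
divergence no longer gives uniqueness. Two different models may explain the same stress at the
same minimal cost, and then the stressed dynamics are not well defined. Our main contribution
is a necessary and sufficient condition on the reference model that excludes this.

We assume that $L$ has a density that is continuous and positive on an interval and zero
elsewhere, and that each risk measure combines finitely many VaRs with a locally bounded weight
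function. After passing to a related problem over quantile functions, we represent the
Radon--Nikodym (RN) density of every solution (Theorem \ref{thm:rep}) and prove existence under
tail conditions (Theorem \ref{thm:exist}). The main result is Theorem \ref{thm:main}. Lowering
one risk measure never has two solutions exactly when the distribution function of $L$ is
log-concave. Raising one never has two solutions exactly when the survival function is
log-concave, that is, when $L$ has an increasing failure rate. Constraining several at once
never has two solutions exactly when the density is log-concave. Whenever a condition fails,
weighted averages of two VaRs already give a counterexample. The failure rate condition also
characterises uniqueness of worst-case models in KL-balls (Corollary \ref{cor:worst}).

The examples show how much differs from the case of expectation constraints. In \cite{JPS},
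pinned measures appear as limits of optimal measures. We give an integral test under which they
are optimal for every downward stress, however small. For a L\'evy process with a Brownian
component, downward stresses of the terminal value are unique at all horizons exactly when
there are no negative jumps and the L\'evy measure has a non-increasing density. With several
constraints, any jumps destroy uniqueness at some horizon. For constraints on two jointly
Gaussian losses with a non-degenerate law, any non-zero correlation destroys it. Finally, heavy
right tails violate the failure rate condition, and we determine which R\'enyi divergences of
order above one restore uniqueness of upward stresses.

Entropy minimisation over convex sets goes back to \cite{Csiszar}; applications to model risk
include \cite{BC,GX}. Stresses on VaR and Tail-Value-at-Risk (TVaR) are solved in \cite{PMT} in
a static setting and in \cite{KPJ} for compound Poisson processes. General distortion
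constraints are treated in \cite{Pesenti} with the Wasserstein distance in place of the
KL-divergence. The recent work \cite{GLWZ} develops a convex theory of worst-case risk in terms
of distribution and quantile functions, with KL examples for exponential and Gaussian
references. The value of our problem is a rate function for linear combinations of order
statistics \cite{GOR,Boistard}, and first-order conditions for differentiable non-linear
constraints, related to Theorem \ref{thm:rep}, are given in \cite{CCR}. We know of no earlier
characterisation of the reference laws for which the solution is unique.

Several ingredients are classical. Convexity of relative entropy along quantile interpolation
under a log-concave reference is due to \cite{McCann}; see \cite{Sturm} for a converse. For a
single constraint we apply it after transforming the loss into an exponential variable, as is
customary in reliability theory \cite{BP}. Our converses start from uniqueness alone, with no
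convexity assumed. They rest on a perturbation lemma that is close in spirit to the theorem of
\cite{DK} on additively decomposed quasiconvex functions. The counterexamples have non-monotone
weights, and we do not characterise uniqueness within the smaller class of coherent risk
measures.

Section \ref{sec:opt} states the optimisation problems and proves the representation, existence
and uniqueness results. Section \ref{sec:ex} contains the examples, including pinned measures,
L\'evy processes and their optimal dynamics, and pairs of losses. Section \ref{sec:renyi} treats
R\'enyi divergences.

\section{Optimisation Problem and its Solutions}\label{sec:opt}

\subsection{Model Setup and Distortion Constraints}

Fix a filtered probability space $(\Omega,\F,\{\F_t\}_{t\in[0,T]},\P)$ and write $\E$ for
$\P$-expectation. A loss is a real $\F_T$-measurable random variable $L$. The leading case is
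\[
 L=f(X_T)+\int_0^T g(X_s)\,\dd s
\]
for a L\'evy--It\^o process $X$, but in this section only the law of $L$ matters. The following
assumption is in force throughout.

\begin{assumption}\label{ass}
Under $\P$, the loss $L$ has a density $p$ that is continuous and positive on an interval
$(a,b)$, $-\infty\le a<b\le\infty$, and zero elsewhere.
\end{assumption}

We denote the distribution function of $L$ by $F$ and its inverse by $H:(0,1)\to(a,b)$. Then
$H$ is continuously differentiable with $H'=1/p(H)>0$. For a probability measure $\Q$ let
$\VaR^\Q_u(L):=\inf\{x:\Q(L\le x)\ge u\}$.

\begin{definition}[Distortion Risk Measures]\label{def}
A \emph{weight} is a probability measure $m$ on $(0,1)$ that is the sum of finitely many atoms
and a measure $\gamma(u)\,\dd u$, with $\gamma\ge0$ locally bounded on $(0,1)$. Its distortion
risk measure is
\[
 \rho^\Q_m(L):=\int_{(0,1)}\VaR_u^\Q(L)\,m(\dd u),
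\]
defined whenever the integral converges absolutely. We only consider weights for which
$\rho^\P_m(L)$ is defined.
\end{definition}

The class contains the mean, VaR, TVaR, range VaR (where $m$ is uniform on an interval), and
the Wang and proportional hazard transforms.

\begin{optimisation}
For weights $m_1,\dots,m_r$ and constants $c_1,\dots,c_r$, consider
\begin{equation}\tag{$P$}\label{P}
 \inf_{\Q\ll\P}\KL\quad\text{subject to}\quad \rho^\Q_{m_j}(L)=c_j,\quad j=1,\dots,r,
\end{equation}
where $\KL=\E[\frac{\dd\Q}{\dd\P}\log\frac{\dd\Q}{\dd\P}]$.
\end{optimisation}

A \emph{solution} is a feasible measure of finite divergence that attains the infimum. For
$r=1$ we drop the index, and call \eqref{P} a \emph{downward stress} if $c<\rho_m^\P(L)$ and an
\emph{upward stress} if $c>\rho^\P_m(L)$. In a feasible problem, a constraint whose weight is a
linear combination of the others is redundant. We therefore take the $m_j$ linearly
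independent.

The rank $F(L)$ is uniform under $\P$, and we describe a measure by the quantile function of
this rank. Let $\cV$ be the set of non-decreasing maps $V:(0,1)\to(0,1)$ under which the image
of Lebesgue measure has a density. We write $z$ for this density and $N(v):=\int_0^v z$. Each
$V\in\cV$ is strictly increasing and satisfies $N(V(u))=u$. Since $V$-preimages of null sets
are null, differentiation gives $z(V(u))V'(u)=1$ almost everywhere. Set
\[
 J(V):=\int_0^1 z\log z\,\dd v=-\int_0^1\log V'(u)\,\dd u\in[0,\infty],
 \qquad \rho_m(V):=\int H(V)\,\dd m,
\]
where $\rho_m(V)$ is defined if $H(V)\in L^1(m)$.

\begin{optimisation}
With the data of \eqref{P}, consider
\begin{equation}\tag{$P'$}\label{Pp}
 \inf_{V\in\cV}J(V)\quad\text{subject to}\quad\rho_{m_j}(V)=c_j,\quad j=1,\dots,r.
\end{equation}
\end{optimisation}

For $V\in\cV$ define $\Q_V$ by $\dd\Q_V=z(F(L))\,\dd\P$. Given $\Q\ll\P$, the map
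$V(u)=F(\VaR^\Q_u(L))$ is a left-continuous element of $\cV$ with $\rho_m(V)=\rho^\Q_m(L)$ and
$\E[\frac{\dd\Q}{\dd\P}\,|\,L]=z(F(L))$. Jensen's inequality gives $\KL\ge J(V)$, and a finite
equality holds only for $\Q=\Q_V$. Every left-continuous $V\in\cV$ arises in this way from
$\Q_V$. Hence the solutions to \eqref{P} are the measures $\Q_V$ for which $J(V)$ is finite and
minimal among the left-continuous feasible points of \eqref{Pp}.

\subsection{Form of the RN-density}

We write $V_\#m$ for the image of $m$ under $V$. For $\eta\in\R^r$ let
$m_\eta:=\sum_j\eta_jm_j$ and $\gamma_\eta:=\sum_j\eta_j\gamma_j$.

\begin{proposition}[First-Order Condition]\label{prop:foc}
Let $J(V)<\infty$, and let $V$ minimise $J$ either among all feasible points of \eqref{Pp} or
among the left-continuous ones. Then there is $\eta\in\R^r$ such that
\begin{equation}\label{eq:foc}
 z'=-H'\;V_\#m_\eta
\end{equation}
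as distributions on $(0,1)$. Moreover, $z$ and $1/z$ are locally bounded on $(V(0+),V(1-))$,
and $V$ is locally bi-Lipschitz.
\end{proposition}

\begin{proof}
For $\phi\in C_c^\infty(0,1)$ with $\sup|\phi'|<1$, the map $V+\phi(V)$ lies in $\cV$ and is
left-continuous if $V$ is. We have
\begin{align*}
 J(V+\phi(V))&=J(V)-\int_0^1\log(1+\phi')\,z\,\dd v,\\
 \rho_{m_j}(V+\phi(V))&=c_j+\int\big[H(v+\phi(v))-H(v)\big]\,V_\#m_j(\dd v).
\end{align*}
On any finite-dimensional space of test functions, these expressions are continuously
differentiable near $\phi=0$. The derivatives of the constraints are the functionals
$\phi\mapsto\int\phi H'\,\dd V_\#m_j$. They are linearly independent, because $V$ is injective
and $H'>0$. Choose $\phi_1,\dots,\phi_r$ dual to them, and apply the Lagrange multiplier rule
on the span of $\phi_1,\dots,\phi_r$ and a further function $\phi$. This gives
\[
 \int_0^1\phi'z\,\dd v=\int\phi H'\,\dd V_\#m_\eta .
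\]
Here $\eta_j=\int\phi_j'z\,\dd v$ does not depend on $\phi$, which proves \eqref{eq:foc}.

Let $u_1<\dots<u_k$ be the atoms of the weights. Then
\[
 V_\#m_\eta=\gamma_\eta(N)\,z\,\dd v+\sum_i m_\eta(\{u_i\})\,\delta_{V(u_i)}.
\]
Away from the points $V(u_i)$, the function $z$ therefore has a locally absolutely continuous
version, which solves the linear equation
\begin{equation}\label{eq:ode}
 z'=-H'\gamma_\eta(N)\,z .
\end{equation}
The coefficient is locally bounded on $\{0<N<1\}=(V(0+),V(1-))$. The points $V(u_i)$ cut this
interval into pieces, each of positive $z$-mass since $N(V(u_i))=u_i$. Thus $z$ is positive on
every piece and has finite positive one-sided limits at each $V(u_i)$. It follows that $N$ is
locally bi-Lipschitz on this interval, and so is its inverse $V$.
\end{proof}

\begin{theorem}[Form of the RN-density]\label{thm:rep}
Let $\Q^*$ solve \eqref{P}, let $F^*$ be the $\Q^*$-distribution function of $L$, and let
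$(a^*,b^*):=\{0<F^*<1\}$. Then, for some $\eta\in\R^r$,
\[
 \frac{\dd\Q^*}{\dd\P}=\Id_{\{a^*<L<b^*\}}\,e^{-\Lambda(L)},\qquad
 \Lambda'(x)=\sum_{j=1}^r\eta_j\,\gamma_j(F^*(x))\quad\text{a.e.\ on }(a^*,b^*).
\]
The function $\Lambda$ is locally Lipschitz, except at the points $q=\VaR_u^{\Q^*}(L)$ with $u$
an atom of a weight, where $e^{-\Lambda}$ jumps by $-m_\eta(\{u\})/p(q)$. If all $\gamma_j$ are
bounded, then $\Q^*$ is equivalent to $\P$.
\end{theorem}

\begin{proof}
Write $\Q^*=\Q_V$ and $\Lambda=-\log z(F)$. Since $N(F)=F^*$ and $H'(F)\,p=1$, the first two
claims restate Proposition \ref{prop:foc}. If the $\gamma_j$ are bounded, set
$\gamma_j(0)=\gamma_j(1)=0$. The coefficient in \eqref{eq:ode} is then locally bounded on all
of $(0,1)$, so $z$ cannot vanish.
\end{proof}

Unlike in \cite{JPS}, the exponent depends on the unknown law $F^*$, so the multipliers alone
need not determine the measure.

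\subsection{Existence of Solutions}

We first show that overshooting a single stress is never optimal.

\begin{lemma}\label{lem:mix}
Let $V\in\cV$, and let $c$ lie strictly between $\rho_m(V)$ and $\rho^\P_m(L)$. Then for some
$\theta\in(0,1)$ the map $V_\theta(u):=(1-\theta)V(u)+\theta u$ lies in $\cV$ and satisfies
$\rho_m(V_\theta)=c$ and $J(V_\theta)\le(1-\theta)J(V)$.
\end{lemma}

\begin{proof}
The image of Lebesgue measure under $V_\theta$ has a density bounded by $1/\theta$. The
function $H(V_\theta)$ lies between $H(V)$ and $H$, so $\rho_m(V_\theta)$ is continuous in
$\theta\in[0,1]$ and takes the value $c$. The inequality follows from convexity of $-\log$.
\end{proof}

Let $K_\pm(s):=\log\E[e^{sL^\pm}]\in[0,\infty]$ for $s\ge0$. We say that a weight satisfies
$(T_-)$, respectively $(T_+)$, if there is $\delta>0$ such that for all $\theta>0$
\[
 \int_0^\delta K_-(\theta\gamma(u))\,\dd u<\infty,\qquad\text{respectively}\qquad
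 \int_{1-\delta}^1K_+(\theta\gamma(u))\,\dd u<\infty .
\]
Condition $(T_-)$ holds for every loss if $\gamma$ vanishes near $0$, and $(T_+)$ if $\gamma$
vanishes near $1$. Both hold if $L$ is Gaussian and $\gamma$ is square integrable.

\begin{theorem}[Existence]\label{thm:exist}
Problem \eqref{P} has a solution in each of the following cases.
\begin{enumerate}
\item[(i)] It is a downward stress with $c>a$, and the weight satisfies $(T_-)$.
\item[(ii)] It is an upward stress with $c<b$, and the weight satisfies $(T_+)$.
\item[(iii)] Some feasible measure has finite divergence, and all weights satisfy $(T_-)$ and
$(T_+)$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to find a minimiser of \eqref{Pp} with finite $J$, since it is continuous by
Proposition \ref{prop:foc}. The infimum is finite: in case (i) apply Lemma \ref{lem:mix} to
$V(u)=F(c)(1+u)/2$, and case (ii) is symmetric.

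Let $V_n$ be a minimising sequence. Its densities $z_n$ are uniformly integrable. Along a
subsequence, $z_n\to z$ weakly in $L^1$ and, by Helly's theorem, $V_n\to V$ pointwise. The
image of Lebesgue measure under $V$ is $z\,\dd v$. Hence $V$ is strictly increasing, $V\in\cV$,
and $J(V)\le\liminf J(V_n)$ by lower semicontinuity.

Markov's inequality gives $v\le\exp\{K_-(s)-sH(v)^-\}$ for $v\in(0,1)$ and $s\ge0$. With
$v=V_n(u)$ and $s=\theta\gamma(u)$ we obtain
\[
 \gamma\,H(V_n)^-\le\theta^{-1}\big(K_-(\theta\gamma)-\log V_n\big).
\]
The entropy inequality $\int z_nh\le J(V_n)+\log\int e^h$ with $h(v)=-\frac12\log v$ gives
$-\int\log V_n\le2J(V_n)+2\log2$. As $\theta$ is arbitrary, $(T_-)$ implies
\[
 \lim_{\delta\downarrow0}\,\sup_n\int_0^\delta\gamma\,H(V_n)^-\,\dd u=0 .
\]
On $[\delta,1)$ the functions $H(V_n)^-$ are uniformly bounded, by monotonicity. Therefore
$\int H(V_n)^-\dd m\to\int H(V)^-\dd m<\infty$. Under $(T_+)$ the same holds for positive
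parts, which settles case (iii). In case (i), Fatou's lemma gives $\rho_m(V)\le c$. If the
inequality is strict, Lemma \ref{lem:mix} gives a feasible point with no larger $J$. Case (ii)
is symmetric.
\end{proof}

\subsection{Uniqueness of Solutions}

Our counterexamples start from VaR constraints. Take levels $0=u_0<u_1<\dots<u_{k+1}=1$ and
points $a=q_0<q_1<\dots<q_{k+1}=b$. Put $\pi_i:=u_{i+1}-u_i$ and $A_i:=\{q_i<L\le q_{i+1}\}$. A
measure $\Q\ll\P$ with $\VaR^\Q_{u_i}(L)=q_i$ for $1\le i\le k$ has $\Q(A_i)=\pi_i$. By
Jensen's inequality its divergence is at least
\begin{equation}\label{eq:I}
 I(q):=\sum_{i=0}^k\pi_i\log\frac{\pi_i}{\P(A_i)} .
\end{equation}
The measure $\sum_i\pi_i\,\P(\,\cdot\,|A_i)$ has these VaRs and attains the bound; compare
\cite{JPS,PMT}. Thus, if the weights are carried by $u_1,\dots,u_k$, problem \eqref{P} amounts
to minimising $I$ on an affine set, and distinct minimisers give distinct solutions. The
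function $I$ is continuous and has compact sublevel sets in $\{a<q_1<\dots<q_k<b\}$.

We will make the affine set a line and rotate it until two minimisers tie. Let
$\cO\subset\R^2$ be an open set containing the origin, and let $C:\cO\to\R$ be continuous with
compact sublevel sets. Extend $C$ by $+\infty$. For $\kappa\in[0,1]$ define
\[
 \mu_+(\kappa):=\min_{t\ge0}C(-\kappa t,t),\qquad \mu_-(\kappa):=\min_{t\le0}C(-\kappa t,t).
\]
Both functions are continuous: they are upper semicontinuous as infima, and lower
semicontinuous by compactness. We say that $C$ \emph{splits} if
\begin{equation}\label{eq:split}
 \mu_+(0)<\mu_-(0),\qquad\mu_+(1)>\mu_-(1),\qquad
 \max_{\kappa\in[0,1]}\min\{\mu_+(\kappa),\mu_-(\kappa)\}<C(0,0).
\end{equation}
In that case $\mu_+(\kappa)=\mu_-(\kappa)<C(0,0)$ for some $\kappa\in(0,1)$. So
$t\mapsto C(-\kappa t,t)$ has both a positive and a negative global minimiser.

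A \emph{supporting line} of a function at a point is an affine minorant that agrees with the
function there.

\begin{lemma}\label{lem:split}
Let $C_\varepsilon:\cO\to\R$, $\varepsilon>0$, be continuous with compact sublevel sets, and
suppose that
\[
 C_\varepsilon(s,t)=R(s)+\varepsilon\,\Psi(s,t)+o(\varepsilon)
\]
locally uniformly as $\varepsilon\downarrow0$. Assume that $\Psi$ is continuous, that $R$ is
strictly decreasing with $R'(0)<0$, and that
\begin{enumerate}
\item[(a)] $\liminf_{\varepsilon\downarrow0}\inf_{s\le0,\,t}C_\varepsilon(s,t)\ge R(0)$;
\item[(b)] $\inf_{t>0}C_\varepsilon(0,t)<\inf_{t\le0}C_\varepsilon(0,t)$ for all small
$\varepsilon$;
\item[(c)] $\Psi(0,\cdot)$ has no supporting line at $0$.
\end{enumerate}
Then $C_\varepsilon$ splits for all small $\varepsilon$.
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:split} is (b). Fix $h>0$ with $[-h,h]^2\subset\cO$. We have
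$\mu_-(1)\le C_\varepsilon(h,-h)\to R(h)<R(0)$, so the second follows from (a).

Suppose that the third fails along a sequence $\varepsilon\downarrow0$. Then $t=0$ minimises
$C_\varepsilon(-\kappa_\varepsilon t,t)$ for some $\kappa_\varepsilon\in[0,1]$. Comparison with
$t=-h$ gives $0\le R(0)-R(\kappa_\varepsilon h)\le O(\varepsilon)$. Hence
$\kappa_\varepsilon\to0$, and $R'(0)<0$ improves this to $\kappa_\varepsilon=O(\varepsilon)$.
Along a subsequence, $\kappa_\varepsilon/\varepsilon\to\ell$. For every $t$ with $(0,t)\in\cO$,
\[
 0\le\frac{C_\varepsilon(-\kappa_\varepsilon t,t)-C_\varepsilon(0,0)}{\varepsilon}
 \longrightarrow\Psi(0,t)-\Psi(0,0)-\ell R'(0)\,t .
\]
This contradicts (c).
\end{proof}

\begin{theorem}[Uniqueness]\label{thm:main}
Let Assumption \ref{ass} hold, and let weights be as in Definition \ref{def}.
\begin{enumerate}
\item[(i)] Every downward stress has at most one solution if and only if $F$ is log-concave.
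\item[(ii)] Every upward stress has at most one solution if and only if $1-F$ is log-concave.
\item[(iii)] Every problem \eqref{P} has at most one solution if and only if $p$ is
log-concave. If $p$ is not log-concave, some problem with $r=2$ has at least two solutions.
\end{enumerate}
Whenever one of the conditions fails, the counterexample can be chosen so that each risk
measure is a weighted average of two VaRs. It can also be chosen so that each is a weighted
average of two range VaRs, which has a bounded weight function and no atoms.
\end{theorem}

\begin{proof}
\emph{Step 1: sufficiency.} Let $\Q_{V_0}$ and $\Q_{V_1}$ be solutions, with common divergence
$J^*$, and put $G_i:=H(V_i)$. By Proposition \ref{prop:foc} these maps are locally
bi-Lipschitz. So are the competitors below, which are therefore continuous elements of $\cV$.

In case (i) we have $J^*>0$, because $\P$ is not feasible. Let $V:=\sqrt{V_0V_1}$. Then
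\begin{equation}\label{eq:amgm}
 V'=\frac V2\Big(\frac{V_0'}{V_0}+\frac{V_1'}{V_1}\Big)\ge\sqrt{V_0'V_1'},
\end{equation}
so $J(V)\le J^*$. Log-concavity of $F$ gives $F(\frac12(G_0+G_1))\ge V$. Hence
\[
 \min(G_0,G_1)\le H(V)\le\tfrac12(G_0+G_1),
\]
and $\rho_m(V)\le c$. A strict inequality would contradict optimality, by Lemma \ref{lem:mix}.
Thus $V$ is feasible and $J(V)=J^*$, so \eqref{eq:amgm} is an equality almost everywhere. This
means $(\log V_0)'=(\log V_1)'$, so $V_0$ is a constant multiple of $V_1$. The constant is one,
since $H$ is strictly increasing and $\rho_m(V_0)=\rho_m(V_1)$. Case (ii) follows in the same
way with $1-V:=\sqrt{(1-V_0)(1-V_1)}$.

In case (iii) let $G:=\frac12(G_0+G_1)$ and $V:=F(G)$. This map is feasible, and
\[
 V'=p(G)\,G'\ge\sqrt{p(G_0)p(G_1)}\,\sqrt{G_0'G_1'}=\sqrt{V_0'V_1'} .
\]
Optimality forces equality almost everywhere, so $G_0'=G_1'$. Then $G_0-G_1$ is constant, and
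the first constraint shows that the constant is zero.

\emph{Step 2: necessity in (i) and (ii).} Suppose that $F$ is not log-concave. Then for some
$x_0\in(a,b)$ the function $\psi:=-\log(F-F(x_0))$ is not convex on $(x_0,b)$, since otherwise
we could let $x_0\downarrow a$. Choose $x>x_0$ at which $\psi$ has no supporting line.

In \eqref{eq:I} take $k=2$, masses proportional to $(1,\varepsilon,\varepsilon^2)$, and
$q=(x_0+s,\,x+t)$. Up to a positive factor and an additive constant, $I$ equals
\[
 C_\varepsilon(s,t)=-\log F(x_0+s)-\varepsilon\log\big(F(x+t)-F(x_0+s)\big)
 -\varepsilon^2\log\big(1-F(x+t)\big).
\]
This has the form required in Lemma \ref{lem:split}, with $R(s)=-\log F(x_0+s)$ and
$\Psi(0,t)=\psi(x+t)$. All three terms are non-negative, which gives (a). For $t\le0$ we have
$C_\varepsilon(0,t)\ge R(0)+\varepsilon\psi(x)$. As $\psi$ is strictly decreasing, comparison
with a fixed $t\in(0,b-x)$ gives (b). Condition (c) holds by the choice of $x$.

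Hence, for small $\varepsilon$ and some $\kappa\in(0,1)$, the constraint
\[
 \frac{\VaR^\Q_{u_1}(L)+\kappa\,\VaR^\Q_{u_2}(L)}{1+\kappa}=\frac{x_0+\kappa x}{1+\kappa}
\]
has two solutions. It is a downward stress, because $u_1\to1$ and thus $H(u_1)>x$ for small
$\varepsilon$. Formula \eqref{eq:I} is symmetric under replacing $L$ by $-L$ and the levels $u$
by $1-u$, so (ii) follows as well.

\emph{Step 3: necessity in (iii).} Suppose that $p$ is not log-concave. Since
$p(x)=\lim_{d\downarrow0}(F(x+d)-F(x))/d$, there is $d>0$ such that
\[
 \psi(x):=-\log\big(F(x+d)-F(x)\big)
\]
is not convex on $(a,b-d)$. Take a chord that $\psi$ exceeds somewhere between its endpoints,
and let $x$ be the leftmost point between them at which the excess is largest. Then $\psi$ has
no supporting line at $x$, even after restriction to a neighbourhood of $x$. In particular,
$\psi(x+t_1)<\psi(x)$ for some $t_1$. Replacing $L$ by $-L$ if necessary, we may assume
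$t_1>0$. Choose $x_0\in(a,x)$ so close to $x$ that
\begin{equation}\label{eq:close}
 \min_{[x_0,x]}\psi>\psi(x+t_1).
\end{equation}

In \eqref{eq:I} take $k=3$, masses proportional to
$(1,\varepsilon^2,\varepsilon,\varepsilon^2)$, and $q=(x_0+s,\,x+t,\,x+d+t)$. Up to
normalisation, $I$ equals
\[
 C_\varepsilon(s,t)=-\log F(x_0+s)+\varepsilon\,\psi(x+t)
 -\varepsilon^2\log\big(\P(A_1)\,\P(A_3)\big).
\]
Again all terms are non-negative, so (a) holds. For $s=0$ the domain requires $x+t>x_0$, so
\eqref{eq:close} gives (b). The choice of $x$ gives (c). Therefore $I$ has two minimisers on a
line $s=-\kappa t$ with $\kappa\in(0,1)$. In the variables $q$, this line is the solution set
of
\[
 q_1+\kappa q_2=x_0+\kappa x,\qquad q_1+\kappa q_3=x_0+\kappa(x+d).
\]
After division by $1+\kappa$, each equation constrains a weighted average of two VaRs.

\emph{Step 4: range VaRs.} Keep the levels from Step 2 or Step 3. For small $\delta>0$, let
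$I^\delta(q)$ be the value of \eqref{P} under the constraints
\[
 \frac1{2\delta}\int_{u_i-\delta}^{u_i+\delta}\VaR^\Q_u(L)\,\dd u=q_i,\qquad i=1,\dots,k .
\]
Piecewise affine quantile functions show that $I^\delta$ is finite on $\{a<q_1<\dots<q_k<b\}$.
It is lower semicontinuous by the compactness argument for Theorem \ref{thm:exist}. It is upper
semicontinuous by the inverse function theorem, applied to the variations $\phi_j$ in the proof
of Proposition \ref{prop:foc}.

Every feasible measure satisfies $|\Q(L\le q_i)-u_i|\le\delta$. Jensen's inequality thus gives
$I^\delta\ge(1-O(\delta))I-O(\delta)$ uniformly in $q$. For an upper bound, take the quantile
function of the measure attaining \eqref{eq:I}. Replace it on $[u_i-\delta,u_i+\delta]$ by
$q_i+\beta(u-u_i)$, with $\beta>0$ small and fixed, and interpolate linearly on the two
adjacent intervals of length $\delta$. The new slopes stay bounded and bounded away from zero,
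so $I^\delta\le I+O(\delta)$ locally uniformly in $q$. Hence $I^\delta$ has compact sublevel
sets, and the strict inequalities \eqref{eq:split} persist for small $\delta$. In Step 2 the
direction of the stress persists as well. This proves the last claim.
\end{proof}

Step 1 identifies coordinates in which the problem is convex. They are $\log V$ in case (i),
$\log(1-V)$ in case (ii) and $H(V)$ in case (iii), where in the first two cases the constraint
is relaxed to an inequality.

\begin{corollary}[Worst-Case Models]\label{cor:worst}
The problem of maximising $\rho^\Q_m(L)$ subject to $\KL\le\delta$ has at most one maximiser
for every weight $m$ and every $\delta>0$ if and only if $1-F$ is log-concave.
\end{corollary}

\begin{proof}
Let $c$ be an attained maximum. No measure with divergence below $\delta$ has the value $c$,
because a small variation $V+\phi(V)$ with a suitable $\phi\ge0$ would increase the value within
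the ball. So $c>\rho^\P_m(L)$, and every maximiser solves the upward stress with target $c$.
Conversely, by Lemma \ref{lem:mix}, the solutions of an upward stress with minimal divergence
$\delta$ are maximisers for the radius $\delta$. Now apply Theorem \ref{thm:main}(ii).
\end{proof}

\section{Tractable Examples}\label{sec:ex}

We first apply the criteria to familiar losses. We then show when the solution is a pinned
measure, classify L\'evy processes, and finally constrain a terminal and a running cost at the
same time. We use the following consequence of Pr\'ekopa's theorem \cite{Prekopa}: a convex
function of a random vector with a log-concave density has a log-concave distribution function.
This property passes to weak limits with continuous distribution functions.

\subsection{Terminal and Running Costs}

Let $X$ be a continuous Gaussian process, and let $L=f(X_T)+\int_0^Tg(X_s)\,\dd s$ satisfy
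Assumption \ref{ass}. If $f$ and $g$ are affine, all three conditions of Theorem \ref{thm:main}
hold. If they are convex, Riemann sums show that $F$ is log-concave, so downward stresses have
at most one solution. Upward stresses may have several. For example, a log-concave survival
function decays at least exponentially, so criterion (ii) fails for a log-normal price.

The time that a Brownian motion spends below its starting point has density
$p(x)=1/(\pi\sqrt{x(T-x)})$ on $(0,T)$. Since $p/F\to\infty$ as $x\uparrow T$, the function $F$
is not log-concave, and by symmetry neither is $1-F$. This running cost therefore admits both
downward and upward stresses with several solutions.

\begin{example}[Two Solutions]
Let $L$ be standard Cauchy, and impose
\[
 \tfrac12\big(\VaR^\Q_{0.49}(L)+\VaR^\Q_{0.5}(L)\big)=-\tfrac12,\qquad
 \tfrac12\big(\VaR^\Q_{0.5}(L)+\VaR^\Q_{0.51}(L)\big)=\tfrac12 .
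\]
The feasible quantiles are $q=(-1-t,\,t,\,1-t)$ with $|t|<\frac12$. On this segment
\eqref{eq:I} is even in $t$ and diverges at both ends. Its second derivative at $0$ is
\[
 0.98\Big(\frac4{\pi^2}-\frac2\pi\Big)+0.02\Big(\frac{36}{\pi^2}+\frac2\pi\Big)<0 .
\]
So one solution raises the median and another lowers it.
\end{example}

\subsection{Pinned Measures at Finite Stress}

A measure is pinned if it confines the loss to a set of $\P$-probability less than one. Such a
measure is not equivalent to $\P$. The next result decides when a downward stress removes the
upper tail altogether. Let $\bar m(u):=m((u,1))$.

\begin{theorem}[Pinned Solutions]\label{thm:pin}
Suppose that $b=\infty$ and that $p$ is non-increasing near $\infty$. Let $\Q^*$ solve a
downward stress with weight $m$. Then $L$ is essentially bounded above under $\Q^*$ if and only
if
\begin{equation}\label{eq:test}
 \int_{1/2}^1\frac{\dd u}{\bar m(u)}<\infty .
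\end{equation}
\end{theorem}

\begin{proof}
Write $\Q^*=\Q_V$ and $G=H(V)$. If $\eta\le0$ in \eqref{eq:foc}, then $z$ is non-decreasing and
$V(u)\ge u$, which is impossible for a downward stress. So $\eta>0$. Integrating
\eqref{eq:foc} over $(V(u),1)$ gives, for almost every $u$,
\begin{equation}\label{eq:tail}
 \frac1{V'(u)}=z(V(u))=z(1-)+\eta\int_{(u,1)}\frac{\dd m}{p(G)} .
\end{equation}
If $G$ is unbounded above, then for $u$ near $1$ the right-hand side is at least
$\eta\,\bar m(u)/p(G(u))$. Hence $G'=V'/p(G)\le1/(\eta\bar m)$ near $1$, and \eqref{eq:test}
fails. If $G$ is bounded above, then $z$ vanishes near $1$, and $p(G)$ is bounded away from
zero on $[\frac12,1)$. By \eqref{eq:tail}, $1/\bar m$ is at most a constant multiple of $V'$
there, and \eqref{eq:test} holds.
\end{proof}

The test does not involve the size of the stress. It fails for VaR and TVaR. It holds for the
proportional hazard transform $\bar m(u)=(1-u)^\beta$ with $0<\beta<1$. It also holds for the
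Wang transform $\bar m(u)=\Phi(\Phi^{-1}(1-u)+\beta)$ with $\beta>0$, where $\Phi$ is the
standard normal distribution function. Indeed, the integral is then
$\int_{-\infty}^0\Phi'(y)/\Phi(y+\beta)\,\dd y$, and the integrand is $O(|y|e^{\beta y})$ as
$y\to-\infty$. Both weights have $\gamma$ bounded near $0$. So, for the terminal value of a
Brownian motion, Theorems \ref{thm:exist}, \ref{thm:main} and \ref{thm:pin} show that every
downward stress of either risk measure has exactly one solution, and that this solution is
pinned.

\subsection{L\'evy Processes}

Let $X$ be a real L\'evy process with Brownian part $\sigma W$, $\sigma>0$, jump measure $\mu$
and L\'evy measure $\nu$. Because of the Brownian part, both $X_T$ and $\int_0^TX_t\,\dd t$
satisfy Assumption \ref{ass} with $(a,b)=\R$.

\begin{theorem}[Classification]\label{thm:levy}
Consider the following properties, each required for all horizons $T>0$.
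\begin{enumerate}
\item[(i)] Every downward stress of $X_T$ has at most one solution if and only if $\nu$ is
carried by $(0,\infty)$ and has a non-increasing density there.
\item[(ii)] Every downward stress of $\int_0^TX_t\,\dd t$ has at most one solution if and only
if $\nu$ is carried by $(0,\infty)$.
\item[(iii)] For either of these losses, every problem \eqref{P} has at most one solution if
and only if $\nu=0$.
\end{enumerate}
The criteria for upward stresses are (i) and (ii) applied to $-X$.
\end{theorem}

\begin{proof}
Let $F_T$ be the distribution function of $X_T$, and put $\bar\nu(x):=\nu((x,\infty))$. Note
that $\nu$ has a non-increasing density on $(0,\infty)$ exactly when $\bar\nu$ is convex there.
By Theorem \ref{thm:main}, we must decide when all $F_T$ are log-concave.

Suppose that they are. For all but countably many $x>0$ we have, as $T\downarrow0$,
\[
 T^{-1}(1-F_T(x))\to\bar\nu(x),\qquad T^{-1}F_T(-x)\to\nu((-\infty,-x]);
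\]
see \cite[Corollary 8.9]{Sato}. So the convex functions $-T^{-1}\log F_T$ converge to the
right-continuous function $\bar\nu$ on a dense subset of $(0,\infty)$, and $\bar\nu$ is convex.
Moreover, $F_T(-3x)F_T(x)\le F_T(-x)^2=O(T^2)$. Dividing by $T$ gives $\nu((-\infty,-3x])=0$
for all but countably many $x>0$. Hence there are no negative jumps.

For the converse, suppose first that $\nu$ is finite. Let $\Gamma_1<\Gamma_2<\cdots$ be the
points of a unit rate Poisson process independent of $W$, and let
$j(y):=\inf\{x>0:T\bar\nu(x)\le y\}$. Up to an additive constant, $X_T$ has the law of
\[
 \sigma W_T+\sum_{i\ge1}j(\Gamma_i),
\]
which is the series representation of \cite{FK}. The function $j$ is convex, because its
epigraph $\{(y,x):y>0,\ x\ge0,\ y\ge T\bar\nu(x)\}$ is convex. Each partial sum is thus a convex
function of $(W_T,\Gamma_1,\dots,\Gamma_n)$, which has a log-concave density. Hence $F_T$ is
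log-concave. (For compound Poisson laws this is known \cite{BSF}.) For general $\nu$, replace
its density by the minimum of that density and $n$. The resulting measure is finite and has a
non-increasing density. The corresponding laws converge weakly as $n\to\infty$, by the
L\'evy--Khintchine formula. This proves (i).

Let $\chi$ be the characteristic exponent of $X$. The average
$T^{-1}\int_0^TX_t\,\dd t=\int_0^T(1-t/T)\,\dd X_t$ has characteristic exponent
$T\int_0^1\chi(s\,\cdot)\,\dd s$. It is therefore distributed as $\tilde X_T$, for a L\'evy
process $\tilde X$ that does not depend on $T$. This process has negative jumps exactly when
$X$ does. The upper tail of its L\'evy measure is $\int_{(0,\infty)}(1-x/y)^+\,\nu(\dd y)$,
which is always convex in $x$. So (ii) follows from (i).

Replacing $X$ by $-X$ interchanges the conditions on $F$ and $1-F$, which gives the upward
criteria. Uniqueness in both directions forces $\nu=0$. If $\nu=0$, both losses are Gaussian
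and Theorem \ref{thm:main}(iii) applies.
\end{proof}

Next we give the optimal drift and compensator adjustments, with the sign conventions of
\cite{JPS}. The drift formula is an instance of F\"ollmer's integration by parts argument
\cite{Follmer}. We use the filtration generated by $X$.

\begin{proposition}[Dynamics under $\Q^*$]
Let $L=\int_0^Tk(t)\,\dd X_t$ with $k$ continuous and not identically zero. Suppose that the
weights have no atoms and that the $\gamma_j$ are bounded. Let $\Q^*$ solve \eqref{P}, with
$\eta$, $F^*$ and $\Lambda$ as in Theorem \ref{thm:rep}. Then $W_t+\int_0^t\lambda_s\,\dd s$ is
a $\Q^*$-Brownian motion, and $\mu$ has $\Q^*$-compensator $(1-h_t(y))\,\nu(\dd y)\,\dd t$,
where
\[
 \lambda_t=\sigma k(t)\sum_{j=1}^r\eta_j\,\E^{\Q^*}\big[\gamma_j(F^*(L))\,\big|\,\F_t\big],
 \qquad
 h_t(y)=1-\E^{\Q^*}\big[e^{\Lambda(L)-\Lambda(L+k(t)y)}\,\big|\,\F_{t-}\big].
\]
\end{proposition}

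\begin{proof}
By Theorem \ref{thm:rep}, the RN-density is $e^{-\Lambda(L)}$ and $\Lambda$ is Lipschitz on
$\R$. Let $s<t$, let $\zeta\ge0$ be bounded and $\F_s$-measurable, and put $\Delta:=W_t-W_s$.
This increment is $\Q^*$-integrable because the divergence is finite. We can write
\[
 L=L'+\frac{\sigma\Delta}{t-s}\int_s^tk(\tau)\,\dd\tau,
\]
where $(L',\zeta)$ is independent of $\Delta$ under $\P$. Gaussian integration by parts gives
\[
 \E\big[\zeta\Delta\,e^{-\Lambda(L)}\big]
 =-\sigma\int_s^tk(\tau)\,\dd\tau\;\E\big[\zeta\Lambda'(L)e^{-\Lambda(L)}\big]
 =-\E^{\Q^*}\Big[\zeta\int_s^t\lambda_\tau\,\dd\tau\Big].
\]
So $W+\int\lambda$ is a continuous $\Q^*$-martingale, and a Brownian motion by L\'evy's
characterisation.

Adding a point $(\tau,y)$ with $\tau>s$ to $\mu$ leaves $\zeta$ unchanged and adds $k(\tau)y$ to
$L$. For a Borel set $A$, the Mecke equation \cite[Theorem 4.1]{LP} therefore gives
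\[
 \E\big[\zeta\,\mu((s,t]\times A)\,e^{-\Lambda(L)}\big]
 =\int_s^t\!\int_A\E\big[\zeta\,e^{-\Lambda(L+k(\tau)y)}\big]\,\nu(\dd y)\,\dd\tau .
\]
This identifies the compensator.
\end{proof}

\subsection{Brownian Motion with Terminal and Running Constraints}

We now let each constraint in \eqref{P} concern one of two losses $L_1$ and $L_2$. Joint
log-concavity then no longer ensures uniqueness.

\begin{theorem}[Two Losses]\label{thm:two}
Let $(L_1,L_2)$ have a non-degenerate Gaussian law under $\P$. Every problem with finitely many
distortion constraints on $L_1$ and $L_2$ has at most one solution if and only if $L_1$ and
$L_2$ are independent. In particular, uniqueness fails for $L_1=W_T$ and
$L_2=\int_0^TW_t\,\dd t$.
\end{theorem}

\begin{proof}
Suppose that the losses are independent. Then $\KL$ is at least the sum of the divergences of
the two marginal laws. A finite equality holds exactly when the RN-density is a product of a
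function of $L_1$ and a function of $L_2$. The problem thus separates, and Theorem
\ref{thm:main}(iii) applies to each factor.

Otherwise, standardise the losses and let $\varrho\ne0$ be their correlation. For $y\in\R$ put
$B:=\{L_2\le y\}$ and
\[
 M(x):=\tfrac12\P(L_1\le x\,|\,B)+\tfrac12\P(L_1\le x\,|\,B^c).
\]
Let $n:=\varrho y\to+\infty$. Given the rarer of $B$ and $B^c$, the ratio $L_1/n$ tends to $1$
in probability. Given the other event it tends to $0$. So the values of $M$ at $n/4$, $3n/4$
and $5n/4$ tend to $\frac12$, $\frac12$ and $1$, and we can fix $y$ such that $M$ is not
log-concave. As in Step 2 above, there are $x_0<x$ such that $-\log(M-M(x_0))$ has no supporting
line at $x$.

For $\beta\in(0,1)$ and $w\in\R$, define the finite measure
$\dd\P_w:=e^{w(\Id_B-\beta)}\,\dd\P$. Impose $\VaR^\Q_\beta(L_2)=y$ and two VaRs of $L_1$, with
masses $\pi_i$ and cells $A_i$ as in \eqref{eq:I}. Since $\Q(B)=\beta$, Jensen's inequality
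gives, for every $w$,
\[
 \KL=\E^\Q\Big[\log\frac{\dd\Q}{\dd\P_w}\Big]\ge\sum_{i=0}^2\pi_i\log\frac{\pi_i}{\P_w(A_i)} .
\]
The right-hand side is strictly concave in $w$ and tends to $-\infty$ as $|w|\to\infty$. At its
maximiser, the first-order condition says that $\sum_i\pi_i\P_w(\,\cdot\,|A_i)$ gives mass
$\beta$ to $B$. This measure is equivalent to $\P$, so it has the required VaRs, and it attains
the bound.

Take masses proportional to $(1,\varepsilon,\varepsilon^2)$ and $q=(x_0+s,\,x+t)$. Up to
normalisation, the least divergence is
\[
 C_\varepsilon(s,t)=\max_{w}\big\{-\log\P_w(A_0)-\varepsilon\log\P_w(A_1)
 -\varepsilon^2\log\P_w(A_2)\big\}.
\]
It is continuous, and taking $w=0$ shows that its sublevel sets are compact. For
$\varepsilon=0$, the maximiser $w(s)$ and the maximum $R(s)$ are given by
\[
 e^{w(s)}=\frac{\beta\,\P(A_0\cap B^c)}{(1-\beta)\,\P(A_0\cap B)},\qquad
 R(s)=\beta\log\frac{\beta}{\P(A_0\cap B)}+(1-\beta)\log\frac{1-\beta}{\P(A_0\cap B^c)} .
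\]
In particular $R'<0$. As $\varepsilon\downarrow0$ the maximiser tends to $w(s)$ locally
uniformly. So the expansion in Lemma \ref{lem:split} holds with
$\Psi(s,t)=-\log\P_{w(s)}(A_1)$.

Choose $\beta$ such that $e^{w(0)}=\P(B^c)/\P(B)$. Then $\P_{w(0)}(L_1\le\cdot\,)$ is a
multiple of $M$, which gives (c). The total mass of $\P_w$ is at most $e^{|w|}$. Taking
$w=w(0)$ in the maximum therefore gives, uniformly in $s$ and $t$,
\[
 C_\varepsilon(s,t)\ge R(0)-O(\varepsilon)\quad(s\le0),\qquad
 C_\varepsilon(0,t)\ge R(0)+\varepsilon\Psi(0,0)-O(\varepsilon^2)\quad(t\le0).
\]
As $\Psi(0,\cdot)$ is strictly decreasing, these bounds give (a) and (b). Hence $C_\varepsilon$
splits. A VaR constraint on $L_2$, together with a constraint on a weighted average of two VaRs
of $L_1$, thus has two solutions. Finally, $W_T$ and $\int_0^TW_t\,\dd t$ have correlation
$\sqrt3/2$.
\end{proof}

\section{Heavy Tails and R\'enyi Divergences}\label{sec:renyi}

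By Theorem \ref{thm:main}(ii), a loss whose right tail is heavier than exponential always has an
upward stress with several solutions. A different divergence can remove this ambiguity. For
$\xi>0$, the R\'enyi divergence of order $1+\xi$ is
$\xi^{-1}\log\E[(\frac{\dd\Q}{\dd\P})^{1+\xi}]$.

\begin{theorem}[R\'enyi Divergences]\label{thm:renyi}
Let Assumption \ref{ass} hold, and replace the KL-divergence in \eqref{P} by the R\'enyi
divergence of order $1+\xi$, $\xi>0$. Every downward stress has at most one solution if and only
if $F^{-\xi}$ is convex on $(a,b)$. Every upward stress has at most one solution if and only if
$(1-F)^{-\xi}$ is convex on $(a,b)$.
\end{theorem}

\begin{proof}
We treat downward stresses; for upward stresses use $1-V$ and $1-F$. The reduction to $\cV$ is
unchanged, with $J$ replaced by
\[
 J_\xi(V):=\int_0^1z^{1+\xi}\,\dd v-1=\int_0^1(V')^{-\xi}\,\dd u-1 .
\]
Lemma \ref{lem:mix} remains valid, by convexity of $x\mapsto x^{-\xi}$. We have
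$1+J_\xi(V+\phi(V))=\int(1+\phi')^{-\xi}z^{1+\xi}\,\dd v$, so the argument for \eqref{eq:foc}
gives
\[
 (z^{1+\xi})'=-\eta\,H'\,V_\#m
\]
at any solution, for some $\eta\in\R$. Thus $z$ is monotone. It is therefore locally bounded and
locally bounded away from zero on $\{0<N<1\}$, and $V$ is locally bi-Lipschitz.

Let $F^{-\xi}$ be convex, and let $V_0$ and $V_1$ correspond to solutions. Put
\[
 Y_i:=V_i^{-\xi},\qquad Y:=\tfrac12(Y_0+Y_1),\qquad V:=Y^{-1/\xi}.
\]
Convexity of $F^{-\xi}$ gives $\min_iH(V_i)\le H(V)\le\frac12(H(V_0)+H(V_1))$, so
$\rho_m(V)\le c$. Further,
\[
 (V')^{-\xi}=\xi^\xi\,Y\,\big(|Y'|/Y\big)^{-\xi}.
\]
The right-hand side is the perspective of a strictly convex function. It is thus convex in
$(Y,|Y'|)$, and the midpoint inequality is strict unless $Y_0'/Y_0=Y_1'/Y_1$. As in Step 1 of
Theorem \ref{thm:main}, Lemma \ref{lem:mix} and optimality force equality almost everywhere. So
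$V_0$ is a constant multiple of $V_1$, and the constraint gives $V_0=V_1$.

Conversely, under VaR constraints the least value of $1+J_\xi$ is
$\sum_i\pi_i^{1+\xi}\,\P(A_i)^{-\xi}$. Take $k=2$ and $q=(x_0+s,\,x+t)$, and choose the masses
so that the numbers $\pi_i^{1+\xi}$ are proportional to $(1,\varepsilon,\varepsilon^2)$. This
sum is then a multiple of
\[
 F(x_0+s)^{-\xi}+\varepsilon\big(F(x+t)-F(x_0+s)\big)^{-\xi}
 +\varepsilon^2\big(1-F(x+t)\big)^{-\xi}.
\]
If $F^{-\xi}$ is not convex, choose $x_0<x$ such that $(F-F(x_0))^{-\xi}$ has no supporting
line at $x$. That function is strictly decreasing and all three terms are non-negative, so Lemma
\ref{lem:split} applies exactly as in Step 2 of Theorem \ref{thm:main}. It gives a downward
stress with two solutions.
\end{proof}

\begin{example}[Pareto Losses]
Let $1-F(x)=x^{-\alpha}$ for $x>1$, with $\alpha>0$. Then $(1-F)^{-\xi}=x^{\alpha\xi}$. Among
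R\'enyi divergences of order greater than one, all upward stresses have at most one solution
exactly when the order is at least $1+1/\alpha$.
\end{example}

\end{document}
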